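# A Universal Prior for Information Cascades with Unknown Revealing Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wrong information cascades can be broken if player $t$, with a small probability $p_t$, acts on her private signal alone. Huleihel and Shayevitz showed that this remedy is brittle: polynomial learning is lost once the players misjudge $p_t$ by more than a certain constant factor. They asked whether rational players who do not know $\{p_t\}$ can learn as fast as players who do. We show that they can, and that they can often learn much faster. We construct one common prior over revealing sequences, depending only on the signal accuracy $a$. When $p_t=C/t$, myopic Bayesian players holding this prior err with probability $t^{-aC+o(1)}$ if $aC\le1$, and $\Theta(1/t)$ if $aC>1$. No belief improves on these rates, even one tailored to $C$. In the classical urn experiment, the rate $1/t$ is thus reached for every $C>3/2$, whereas players who know $C$ need it to be about $35$. We also prove that universality must cost a constant factor, and that neither a prior on $C$ nor an online estimate of $C$ is universal.

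## 1 Introduction

People who choose one after another tend to copy their predecessors, and often have good reason to. Consider an urn with two marbles of one color and one of the other. Each player privately draws a marble, returns it, and publicly guesses the majority color. Once two early guesses agree, no single draw can outweigh them, so everyone repeats them whether or not they are right. This is an *information cascade* [2, 4].

Peres, Rácz, Sly and Stuhl [15] showed that a few nonconformists repair this failure. In their model, player $t$ is a *revealer*, who announces her own draw, with probability $p_t$. If $p_t=C/t$ with $C$ large, and the players know this, the error probability is of order $1/t$. Huleihel and Shayevitz [11] showed how much rests on that knowledge. Players who assume the probabilities $\rho C/t$ learn at a polynomial rate only when $\rho$ lies in a bounded window. Their paper asks for a universal scheme that does about as well as informed players without knowing $\{p_t\}$, and suggests adapting the assumed constant [11, Sec. 5].

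The obstacle is an identification problem. Dissent is more frequent in a wrong cascade than in a right one, but it is also more frequent when there are more revealers. A wrong cascade with few revealers therefore looks exactly like a right cascade with more. To tell them apart, some rational players must leave the cascade and follow their signals. None of them will do so for the benefit of her successors.

**Main Contributions.** We answer the question of [11] by constructing a common prior on the revealing probabilities under which selfish Bayesian players carry out the required experiments. For every $C$ simultaneously, its learning rate is the largest that any belief can achieve. This rate is strictly larger than that of informed players whenever theirs is below one. The prior also gives the optimal order of error for $p_t=t^{-\delta}$, and it tolerates oscillations of $tp_t$ between any two constants above a sharp threshold. Two further results show that a constant-factor loss is unavoidable and that the two most natural schemes are not universal.

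**Related work.** The closest works are [15] and [11]. Bohren [6] found thresholds for a misperceived constant fraction of revealers, and [7, 10] develop general theories of misspecified learning. That a wrong model can help society was observed by Bernardo and Welch [3]. It was proved for unbounded signals by Arieli et al. [1], where the helpful misperception must lie in a window determined by the true distribution. Our belief does not depend on the truth. Other remedies prescribe the actions of some players [9], control what players observe [12], or use transfers [8]. Here all actions are public, and every rational player maximizes her own subjective chance of being right.

Several of our tools have classical origins. Lemma 1 uses weights of rapidly decreasing size, as in lexicographic probability systems [5], and is related in spirit to Lipman's theorem that a common prior barely restricts finite orders of belief [14]. Our audits imitate Wald's sequential test [17]. Theorem 5 uses the change of measure of Lai and Robbins [13], and Theorem 6 is an instance of incomplete learning in the sense of Rothschild [16].

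## 2 Problem Setup

The state $\theta\in\{+1,-1\}$ is uniform, and we often write just its sign. Fix $\gamma>1$, and let
$$a=\frac{\gamma}{1+\gamma},\qquad b=\frac1{1+\gamma}.$$
Given $\theta$, the private signals $X_t\in\{\pm1\}$ are i.i.d. with law $\phi_\theta$, where $\phi_\theta(\theta)=a$. Independently, player $t$ is a revealer with probability $p_t$, in which case her action is $Z_t=X_t$. Otherwise she is rational. Actions are public, but types are not. We write $\mathcal P=\{p_t\}$.

A *belief* is a probability measure $\nu$ on sequences $\mathcal Q=\{q_t\}\in[0,1]^{\mathbb N}$. The players commonly believe that the revealing probabilities were drawn from $\nu$, independently of the state and the signals. A rational player announces the more likely state given the earlier actions, her signal, and the fact that she is rational. She breaks ties in favor of her signal. A point mass $\nu$ gives the mismatched model of [11].

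The history determines the *mode* $M_t\in\{+,0,-\}$ of player $t$. If $M_t=0$ she follows her signal, and we call her *free*. Otherwise a rational player announces $M_t$. In that case we say that she *conforms* if $Z_t=M_t$ and *dissents* if $Z_t=-M_t$. The likelihood of action $s$, when $q_s=q$, is
$$\ell_\theta(s,q)=\begin{cases}\phi_\theta(Z_s),& s\text{ is free},\\ q\,\phi_\theta(Z_s),& s\text{ dissents},\\ 1-q\,\phi_\theta(-Z_s),& s\text{ conforms}.\end{cases}$$
Before seeing her signal, a rational player $t$ therefore has odds
$$\Lambda_t=\frac{\int(1-q_t)\prod_{s<t}\ell_+(s,q_s)\,d\nu}{\int(1-q_t)\prod_{s<t}\ell_-(s,q_s)\,d\nu}.\tag{1}$$
Her mode is $+$ if $\Lambda_t>\gamma$, is $-$ if $\Lambda_t<1/\gamma$, and is $0$ otherwise. We consider only beliefs for which (1) is defined whenever it is needed.

As in [11], we measure performance under the true sequence $\mathcal P$ by
$$\mathsf P_{e,t}(\mathcal P,\nu)=\mathbb P(Z_t\ne\theta),\qquad \mathsf E(\mathcal P,\nu)=\liminf_{t\to\infty}-\frac{\log \mathsf P_{e,t}}{\log t},\qquad \mathsf{TE}_t=\sum_{s\le t}\mathsf P_{e,s}.$$
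By symmetry we may condition on $\theta=+$, and we do so unless stated otherwise. Then
$$\mathsf P_{e,t}=bp_t+(1-p_t)\big[b\,\mathbb P(M_t=0)+\mathbb P(M_t=-)\big].\tag{2}$$

We recall the known rates for comparison. They are not used in the proofs.

**Theorem 1** ([15, Lemma 2.1], [11, Theorem 5]). *Let $p_t=C/t\wedge1$, and set*
$$C^\star=(1+\gamma)\Big[1+\frac{\gamma-1}{\log\gamma}\Big(\log\frac{\gamma-1}{\log\gamma}-1\Big)\Big]^{-1},\qquad \rho_0=\frac{\log\gamma}{\gamma-1}.$$
*Informed players have $\mathsf E(\mathcal P,\mathcal P)=1\wedge(C/C^\star)$, and $t\,\mathsf P_{e,t}(\mathcal P,\mathcal P)\to bC$ if $C>C^\star$. If $q_t=\rho C/t\wedge 1$, then $\mathsf E(\mathcal P,\mathcal Q)=0$ unless $\rho_0<\rho<\gamma\rho_0$.*

## 3 Main Results

Let $\bar p_t=\max_{t/2\le s\le t}p_s$.

**Theorem 2 (Universal prior).** *There is a belief $\mu$, depending only on $\gamma$, such that the following holds for every $\mathcal P$ with $C=\liminf_t tp_t>0$.*

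1. *If $p_t=O(1/t)$, then $\mathsf E(\mathcal P,\mu)\ge1\wedge aC$. If moreover $aC>1$, then $\mathsf P_{e,t}(\mathcal P,\mu)=O(1/t)$.*
2. *If $C=\infty$ and $p_t=O(t^{-\delta})$ for some $\delta>0$, then $\mathsf P_{e,t}(\mathcal P,\mu)=O(\bar p_t)$.*

**Theorem 3 (Converse).** *For every $\mathcal P$, every belief $\nu$ and every $t\ge3$,*
$$\mathsf P_{e,t}(\mathcal P,\nu)\ge\max\Big\{bp_t,\ b^3\Big(1+a\sum_{s=3}^{t-1}p_s\Big)\prod_{s=3}^t(1-ap_s)\Big\}.$$

The two theorems combine into an exact characterization.

**Corollary 4 (Sharp threshold).** *If $tp_t\to C\in[0,\infty)$, then*
$$\mathsf E(\mathcal P,\mu)=\max_\nu\mathsf E(\mathcal P,\nu)=1\wedge aC.$$
*For $p_t=C/t\wedge1$, the prior $\mu$ has error $\Theta(1/t)$ if $C>1+1/\gamma$, and no belief has error $O(1/t)$ if $C\le1+1/\gamma$. For $p_t=t^{-\delta}$ with $0<\delta<1$, it has error $\Theta(p_t)$, which is also the best possible order.*

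We always have $1+1/\gamma<C^\star$. Indeed, $y=1/\rho_0$ lies in $(1,\gamma)$, so $1+y(\log y-1)<\gamma$. For $\gamma=2$ the two thresholds are $1.5$ and about $34.9$. With $\gamma=2$ and $p_t=2/t$, informed players err with probability about $t^{-0.057}$, while players holding $\mu$ err with probability $\Theta(1/t)$. This is consistent with the optimality of the correct posterior, which holds the predecessors' behavior fixed. A different belief changes what their actions reveal.

When $C>C^\star$, informed players make $(bC+o(1))\log t$ errors. No universal belief can match this constant.

**Theorem 5 (Price of universality).** *Let $p_t=C/t\wedge1$, and write $\mathcal P/\gamma=\{p_t/\gamma\}$. Every belief $\nu$ satisfies*
$$\liminf_{t\to\infty}\frac{\mathsf{TE}_t(\mathcal P,\nu)}{\log t}\ge bC+\frac{\mathsf E(\mathcal P/\gamma,\nu)}{(\gamma-1)\log\gamma}.$$

The prior $\mu$ is artificial: it gives probability zero to every sequence in Theorem 2. The next result shows that two natural alternatives fail. We say that *learning fails* if $\liminf_t\mathsf P_{e,t}>0$.

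**Theorem 6 (Natural schemes are not universal).**

1. *Suppose that $q_t\to0$ almost surely under $\nu$, as for any prior on the constant $C$. Then for $\nu$-almost every $\mathcal Q$, learning fails under at least one of the true sequences $\mathcal Q$ and $\mathcal Q/\gamma$.*
2. *Suppose that the players use the odds $\prod_{s<t}\ell_+(s,q_s)/\ell_-(s,q_s)$, where each $q_s\in(0,1]$ is any function of $Z_1,\dots,Z_{s-1}$. If the learning rate is positive under $p_t=C/t\wedge1$, then learning fails under $\mathcal P/\gamma$.*

We now describe the idea behind Theorem 2. A common prior can make different players give different weights to past conformers. Suppose that the history contains a block of $+$ conformers and a block of $-$ conformers. By varying the weights on these blocks, we can make some player nearly indifferent, so that she follows her signal. Repeating this produces a sequential test of $\theta$ that does not involve $\mathcal P$.

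The tests are triggered by dissents, so they occur at random times and no fixed player is likely to take part in one. Only $o(\log t)$ dissents are needed to set them up. A wrong cascade thus survives essentially only when it meets almost no dissent, which has probability $t^{-aC+o(1)}$. The main difficulty is that the weights cannot be chosen according to what the blocks contain. The construction must therefore recover from failures that it never detects.

## 4 Proof of Main Results

### 4.1 Proof of Theorem 2

#### 4.1.1 From weights to a prior

Let $Y_s=Z_s$ if player $s$ conforms, and $Y_s=0$ otherwise. Let $N_u$ be the sum of the free and dissenting actions up to time $u$.

A *weighting rule* assigns to each player $u$ a decision tree. The tree adaptively queries whether given earlier players dissented. It then outputs weights $w_s\in[0,1]$, $s<u$, which vanish on the queried players. The *offset* of player $u$ is $\sum_s w_sY_s$, and her *score* is
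$$J_u=N_{u-1}+\sum_{s<u}w_sY_s.$$

**Lemma 1.** *For every weighting rule and all $\eta_u>0$, there is a belief such that $|\log_\gamma\Lambda_u-J_u|<\eta_u$ for every $u$ and every history.*

*Proof.* We first find a law $\nu_u$ of $(q_s)_{s<u}$ such that the two integrals $\int\prod_{s<u}\ell_\pm(s,q_s)\,d\nu_u$ are positive and their base-$\gamma$ log-ratio is arbitrarily close to $J_u$. We do this simultaneously for all of the finitely many sequences $(M_s,Z_s)_{s<u}$, by induction on the tree, allowing any finite index set.

At a leaf, take a point mass with all $q_s>0$. A free or dissenting player contributes $Z_s$ to the log-ratio. A conformer contributes $Z_s\log_\gamma\frac{1-bq_s}{1-aq_s}$. This coefficient increases continuously from $0$ to $1$, so it can approximate $w_s$.

Suppose that the root queries $s$. Let $\nu^0$ and $\nu^1$ be the laws on the other coordinates for the answers "no" and "yes". Mix $\nu^0\otimes\delta_{q_s=0}$ and $\nu^1\otimes\delta_{q_s=1}$ with weights $1-\zeta$ and $\zeta$. If $s$ dissents, only the second term survives. Otherwise the first term is positive and dominates as $\zeta\to0$. This completes the induction.

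Now extend $\nu_u$ to a belief $\mu_u$ by setting $q_u=0$ and $q_s=1$ for $s>u$. Put $\mu=\sum_u c_u\mu_u$. In (1) for player $u$, the components $\mu_v$ with $v<u$ contribute nothing, because $1-q_u=0$. Those with $v>u$ contribute at most $\sum_{v>u}c_v$ to each integral. It suffices to let the positive weights $c_u$ decrease fast enough. ∎

#### 4.1.2 The weighting rule

Set
$$k_u=10\lceil50\log_\gamma(u+1)\rceil,\qquad R_u=\lceil k_u^{1/4}\rceil.$$
The rule alternates between *waiting phases* and *services*, starting with a waiting phase. It maintains a list of disjoint sets of players, called *stocks*. The value of a stock $S$ is $V(S)=\sum_{s\in S}Y_s$.

**Waiting phase.** Before player $u$ moves, query player $u-k_u-1$ if she belongs to the current phase and has not been queried. The unqueried players of the phase form the *window*. If $R_u$ dissents have now been found in this phase, a service starts at $u$. Otherwise player $u$ gives weight $1/2$ to each member of the window.

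**Service.** A service starting at $\tau$ uses $k=k_\tau$ and has three parts.

1. *Births.* Some services are *birth services*. They come in batches of three consecutive services. A batch begins whenever none is in progress and fewer than $k^{1/5}$ batches have begun so far. In a birth service, $k$ players give weight $1/2$ to the final window of the preceding phase, and they form a new stock. Another $k$ players use zero weights, and they form a second new stock.
2. *Extensions.* Each older stock $S$ is enlarged to size $k$. The $k-|S|$ players who join it give weight $1$ to its old members.
3. *Audit.* There are stages $l=0,\dots,k/10$, each with rounds $h=1,\dots,k^3$. A round has one player for each stock $S$ and each integer level $j$ with $(l-h)\vee0\le j\le l$. She gives weight $j/k$ to the members of $S$.

The consecutive players who join one stock in one service form a *session*. The offset is constant within a session.

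The schedule depends only on the answers to queries, and no player is weighted after being queried. Simulating the rule up to time $u$ therefore gives a valid decision tree.

Each $J_u$ is a multiple of $1/k$ for some integer $k\le k_u$. Player $u-1$ is unqueried and has weight at most $1/2$. To settle ties, add $1/(2k_u)$ to her weight and apply Lemma 1 with $\eta_u=1/(4k_u)$. **This defines $\mu$.** In terms of the unperturbed scores, for $\sigma=\pm$,
$$\begin{aligned}
&|J_u|<1\ \Rightarrow\ M_u=0,\qquad\qquad \sigma J_u>1\ \Rightarrow\ M_u=\sigma,\\
&\sigma J_u=1\ \Rightarrow\ M_u\in\{0,\sigma\},\text{ with }M_u=\sigma\text{ if }Y_{u-1}=\sigma.
\end{aligned}\tag{3}$$
A free step requires $|J_u|\le1$, and a dissent moves $N$ against the sign of $J_u$. Since offsets are at most $k_u$ in absolute value, we always have $|N_u|\le k_u+2$.

#### 4.1.3 A good event

Fix $\mathcal P$ as in either part of the theorem and a small $\varepsilon>0$, and let $t\to\infty$. Write
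$$L=\log t,\qquad s_0=\lceil t^\varepsilon\rceil,\qquad W=\lceil L^7\rceil,\qquad R=R_t,\qquad \Phi=k_{s_0^2}+3R.$$
Thus $\Phi=(1000\varepsilon+o(1))\log_\gamma t$. Implicit constants may depend on $\gamma$, $\mathcal P$ and $\varepsilon$, except that those in $O(\varepsilon)$ do not depend on $\varepsilon$. The *log-length* of $[u,v]$ is $\log(v/u)$.

On $[s_0,2t]$ we have $k_u=\Theta(L)$ and $R_u=\Theta(R)$. There are $O(L^{1/5})=o(R)$ stocks, and a service lasts fewer than $W$ steps.

Let $\mathcal G$ be the event that both of the following hold.

- Within $[s_0/2,2t]$, each interval of length $10W$ contains at most $r$ revealers, and at most $r$ revealers in total join stocks.
- Up to time $2t$, any $\lceil L^2\rceil$ consecutive terms of the sequence of free actions have sum greater than $L^{3/2}$.

Whether a player is free, or joins a stock, is decided before she moves. Hence the free actions are i.i.d. with mean $a-b>0$. Each of the at most $L^2$ relevant stock members is a revealer with conditional probability $t^{-\Omega(1)}$. A union bound and Hoeffding's inequality give $\mathbb P(\mathcal G^c)\le t^{-3}$ for a suitable constant $r$.

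Lemmas 2–4 are deterministic statements on $\mathcal G$, for large $t$. Since $|N|=O(L)$, any $W$ consecutive steps after $s_0$ include at most $L^2+1$ free ones.

**Lemma 2.** *Every waiting phase that extends beyond $s_0^2$ has a sign $\sigma$ with the following properties.*

1. *If it starts after $s_0$, its mode is $\sigma$ after its first $W$ steps. Its initial value $N^{\rm in}$ of $N$ satisfies $\sigma N^{\rm in}\ge-O(1)$, and after $d$ dissents in the phase, $N=N^{\rm in}-\sigma d+O(1)$.*
2. *If it starts by time $s_0$, its mode is $\sigma$ from time $s_0^2$ on.*

*In both cases, the score computed from its final window satisfies $\sigma J\ge R$.*

*Proof.* At each step the window gains one player and loses at most one. So in mode $\sigma$, a conformer does not decrease $\sigma J$, and a dissent decreases it by at most $3/2$. By (3), only a dissent can end a run of conformers. The phase contains at most $R+r$ dissents.

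For part 1, the conformers in the first $W$ steps form at most $r+1$ runs, one of which is longer than $L$. Consider the first run whose length is at least $2c+3r+2$, where $c$ is the total length of the runs before it. It exists and has $c=O(1)$, because each shorter run raises $c$ to at most $3c+3r+2$. Let $\sigma$ be its sign.

Before this run all offsets are $O(1)$, so $N$ has changed by $O(1)$. At its start $\sigma N\ge1-c/2$, and after $2c+3r+2$ of its steps $\sigma J\ge2+3r/2$. The mode therefore remains $\sigma$ for $W$ more steps. From then on the window contributes at least $k_u/2-O(1)$ to $\sigma J$, while $\sigma N\ge-R-O(1)$. This proves the claims.

For part 2, $[s_0,s_0^2]$ contains an interval of log-length $\Omega(L/R)=\Omega(L^{3/4})$ with no dissent. After its first $W$ steps, all its players conform with one sign $\sigma$. The window fills with them and then grows by $\Omega(L^{3/4})$, so $\sigma J$ becomes $\Omega(L^{3/4})$. The remaining dissents reduce this by only $O(R)$. ∎

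#### 4.1.4 Growth of the stocks

Let $\tau_1<\tau_2<\cdots$ be the starting times of the services in $(s_0^2,t]$. When $i$ indexes a service, we abbreviate $k_{\tau_i}$ and $R_{\tau_i}$ to $k_i$ and $R_i$. We also use the following notation:

- $\sigma_i$ is the sign of the preceding waiting phase.
- $x_i$ and $y_i$ are the values of $N$ at the start and at the end of the service.
- $v_i^\pm=0\vee\max_S(\pm V(S))$, evaluated after its sessions.
- $r_i$ is the number of revealers in its sessions, so that $\sum_i r_i\le r$.

The statements (4)–(7) and Lemma 3 also hold with all signs reversed.

Each session changes $N$ by $O(1)$, so all the sessions of a service change it by $o(R)$. Audit offsets are at most $v_i^+/10$. Hence
$$y_i\ge\min\{x_i-o(R),\ -v_i^+/10-2\}.\tag{4}$$
By Lemma 2, for $i\ge2$,
$$x_i\ge\begin{cases}y_{i-1}+R_i-O(1),&\sigma_i=-,\\ -R_i-O(1),&\sigma_i=+.\end{cases}\tag{5}$$
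If $v_{i-1}^+>0$ and $x_i+v_{i-1}^+\ge R_i/2$, the stock of largest value is extended entirely in mode $+$. In that case
$$v_i^+\ge v_{i-1}^++k_i-k_{i-1}-r_i.\tag{6}$$
At a birth service with $\sigma_i=+$ or $x_i\ge R_i/2$, one of the new stocks is created in mode $+$. Then
$$v_i^+\ge k_i-r_i,\tag{7}$$
which also implies (6).

Fewer than $k_u^{1/5}+1$ batches begin by time $u$. So if service $i$ is not a birth service, and no batch begins in $(u,\tau_i]$, then $k_i^{1/5}<k_u^{1/5}+1$, and hence
$$\log(\tau_i/u)=O(L^{4/5}).\tag{8}$$

Define $\Phi_1=\Phi$ and $\Phi_i=\max\{\Phi_{i-1}-R_i/2,\ 2R_i\}$. Let $n$ be the first index with $\Phi_n=2R_n$. Let $i^*$ be the last service of the first batch that begins after service $n$. If there is no such service by time $t$, put $i^*=\tau_{i^*}=\infty$.

**Lemma 3.**

1. *For every $i$, $-y_i\le\max\{\Phi_i,\ v_i^+/10+2\}$.*
2. *If $v_j^+\ge\Phi_j+r$, then (6) holds for all $i>j$.*
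3. *Inequality (6) holds for all $i>i^*$.*

*Proof.* For part 1, Lemma 2 gives $|x_1|\le\Phi-R$, which settles $i=1$. If $i\geq 2$ and $\sigma_i=+$, use (4) and (5). The same inequalities suffice if $\sigma_i=-$ and $-y_{i-1}\le\Phi_{i-1}$. In the remaining case, induction gives $\Phi_{i-1}<-y_{i-1}\le v_{i-1}^+/10+2$. Then (6) applies, so $v_i^+\ge v_{i-1}^+-r$, and (4) and (5) again give the claim.

For part 2, we first show that $v_{i-1}^+\ge\Phi_{i-1}$ implies (6). There are three cases.

- If $\sigma_i=-$, part 1 and (5) give $x_i+v_{i-1}^+\ge R_i/2$.
- If $\sigma_i=+$ and $i$ is a birth service, use (7).
- Otherwise (8) gives $R_i\le1.1R_{i-1}$, so $x_i+v_{i-1}^+\ge2R_{i-1}-R_i-O(1)\ge R_i/2$.

Now $\Phi_i-\Phi_{i-1}\le2(R_i-R_{i-1})\le k_i-k_{i-1}$ and $\sum_i r_i\le r$. So the condition $v_i^+\ge\Phi_i$ persists for all $i\ge j$.

For part 3, write the batch as $j,j+1,j+2=i^*$, and note that $\Phi_i=2R_i$ for $i\ge j-1$. By part 2 we are done unless $v_i^+<3R_i$ for all $j-1\le i\le j+2$. Assume this. Then (7) forces $\sigma_i=-$ throughout the batch, where (4) and (5) give
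$$-y_i\le\max\{-y_{i-1}-0.9R_i,\ 0.31R_i\}.$$
Starting from $-y_{j-1}\le2R_{j-1}$, we get $-y_j\le1.1R_j$ and $-y_{j+1}\le0.31R_{j+1}$. Thus $x_{j+2}\ge R_{j+2}/2$, and (7) contradicts the assumption. ∎

Call a revealer a *challenger* if she does not conform, or if she moves during a service or during the first $W$ steps of a waiting phase. Given any history, player $u$ is a challenger with probability at least $bp_u$.

On $\mathcal G$, service $i$ and the preceding phase contain at most $2R_i$ challengers after time $s_0^2$. An unfinished last phase contains at most $2R$. Moreover $\sum_{1<i<n}R_i\le2\Phi$, and (8) applies, with $u=\tau_n$, to every service $i$ with $n+3\le i<i^*-2$. Consequently,
$$\begin{gathered}(s_0^2,\tau_{i^*}\wedge t]\text{ contains at most }5\Phi\text{ challengers}\\ \text{outside one interval of log-length }O(L^{4/5}).\end{gathered}\tag{9}$$

#### 4.1.5 The audits

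In the last stage of an audit, the rounds $h\ge k/10$ use all levels. There are more such rounds than free steps and dissents, so in one of them everybody conforms. Consider the first such round. In it $N$ is constant and no score lies in $(-1,1)$. Scores at adjacent levels differ by at most $1$, and the score at level $0$ is $N$. Hence all the scores have one sign, which we call the *verdict*. At that round,
$$N\ge1+v_i^-/10\ \text{ for verdict }+,\qquad N\le-1-v_i^+/10\ \text{ for verdict }-.\tag{10}$$

Call service $i$ *undisturbed* if $[\tau_i,\tau_i+2W]$ contains no revealer. In that case (3) shows that $y_i$ satisfies (10), and that the mode equals the verdict throughout the next waiting phase.

Say that there is a *drop at $u$* if the free actions in some, possibly empty, interval ending at $u$ sum to at most $2\Phi-k_u/25$. If $F$ is the running sum of the free actions after a stopping time, then $\gamma^{-F}$ is a martingale. Therefore
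$$\mathbb P(\inf F\le-h)\le\gamma^{-h},\qquad \mathbb P(\text{drop at }u)\le t^{O(\varepsilon)}u^{-19}.\tag{11}$$

**Lemma 4.** *If $v_i^+\ge0.9k_i$ and there is no drop during service $i$, its verdict is $+$.*

*Proof.* Otherwise $N_u\le-0.09k_i$ at some time $u$ in the service. We may assume that $0.09k_i>\Phi$, since otherwise the empty interval gives a drop. Let $u'\ge\tau_1-1$ be the last time before $u$ with $N\ge-\Phi$.

By Lemma 2, no phase of sign $+$ meets $(u',u]$. In this interval, the dissents of each complete waiting phase sum to $\Omega(R)$. Those of each service, and of a partial phase, sum to at least $-r$. So all the dissents sum to at least $-O(1)$. The free actions then sum to at most $\Phi-0.09k_i+O(1)$, which is a drop. ∎

Let $\mathcal B$ be the event that some interval $[e^j,e^{j'}]\subset[s_0,\sqrt t/2]$, with integers $j'-j\ge L/200$, contains at most $5\Phi$ challengers. An exponential moment bound gives, for small $\varepsilon$,
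$$\mathbb P(\mathcal B)\le t^{-c_0},\qquad c_0=\min\{bC/400,\ 3\}.\tag{12}$$
Note that $c_0$ does not depend on $\varepsilon$.

Let $\mathcal H$ be the event that $\mathcal G$ holds, $\mathcal B$ fails, and there is no drop in $[t^{1/4},2t]$. By (11) and (12), $\mathbb P(\mathcal H^c)=O(t^{-c_0})$.

On $\mathcal H$, (9) gives $\tau_{i^*}\le t^{1/50}$, and some service starts in $[t^{1/4},\sqrt t/2]$. By Lemma 3, every service starting after $t^{1/4}$ has
$$v_i^\pm\ge k_i-k_{i^*}-r\ge0.9k_i.$$
Its verdict is $+$ by Lemma 4. By (10) and the absence of drops, $y_i\ge k_i/25$. Thus, on $\mathcal H$,
$$\text{during }[\sqrt t,t],\text{ all waiting steps have mode }+,\text{ and }N\ge2\text{ in all sessions}.\tag{13}$$

#### 4.1.6 Errors during services

A service is triggered by a dissent, so (13) already gives $\mathbb P(\mathcal H,\,M_t\ne+)\le3W\bar p_t$. We now remove the factor $W$.

**Lemma 5.** $\mathbb P(\mathcal H,\,M_t\ne+)=O(\bar p_t)$.

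*Proof.* Call a stock *tainted* if it contains a $-$ conformer, and let $m_u$ be the number of tainted stocks at time $u$. By (13), $m$ is constant during $[\sqrt t,t]$ on $\mathcal H$. Apply this with $u=2^{2^j}$ in place of $t$, for all large $j$. Since $m_u=O(\log u)$ and the exceptional probabilities are $O(u^{-c_0})$, we obtain
$$\sup_u\mathbb E\,m_u<\infty.\tag{14}$$

*Step 1: reduction.* Let $t'=t-3W$. Let $t''$ be the largest time with $\sum_{t''<s\le t'}p_s\ge L^{3/5}$, so that $\log(t/t'')=O(L^{3/5})$. Let $\mathcal U$ be the event that all of the following hold:

- The revealers in $[t''-3W,t']$ are more than $3W$ apart.
- None of them lies in $[t''-3W,t'']$ or in $[t'-3W,t']$.
- The shortest interval ending at $t'$ with $\sum p_s\ge4R/b$ contains at least $2R$ revealers with signal $-$.

Then $\mathbb P(\mathcal U^c)\le t^{-\Omega(1)}+e^{-\Omega(R)}=o(1/W)$. The event in the lemma requires a revealer in $(t',t]$, and such revealers are independent of $\mathcal U$. Up to probability $o(\bar p_t)$, we may therefore assume that $\mathcal U$ holds and that $(t',t]$ contains exactly one revealer, who triggers a service.

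On $\mathcal H\cap\mathcal U$, the last service $i$ before $t'$ is undisturbed, and
$$v_i^-\ge0.9k_i,\qquad y_i\ge v_i^-/10,\qquad k_t-k_i=O(R).\tag{15}$$
For one more dissent to trigger a service, the number $D$ of dissents in the current phase at time $t'$ must equal $R_{t'}-1$.

*Step 2: this value of $D$ has probability $O(1/R)$.* On $\mathcal H\cap\mathcal U$, each revealer with signal $-$ in $(t'',t']$ advances the dissent counter by one, modulo the current value of $R_u$. Nothing else changes the counter. Let $\tilde D$ be the value produced by this recursion, whether or not $\mathcal H\cap\mathcal U$ holds.

The modulus changes at most once in this interval, since its changes are $\Theta(L^{3/4})$ apart in log-length. On one of the resulting pieces, the number of advances is a sum of independent Bernoulli variables with variance $\Omega(L^{3/5})$. Its law is unimodal, with largest atom $O(L^{-3/10})=o(1/R)$. So each residue has probability $O(1/R)$. The other piece contributes an independent rotation. Hence, given the past at $t''$, the event $\tilde D=R_{t'}-1$ has probability $O(1/R)$.

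*Step 3: the cost of one service.* Condition on a past at $t'$ satisfying (15), and write $m=m_{t'}\ge1$. The parameter $k$ of the new service takes one of at most two values, and it fixes the schedule. We bound the probability that the $d$-th player of the service has mode other than $+$ by a number $e_d$ that does not depend on the triggering time. We claim that we can take
$$\sum_de_d=O(mR).\tag{16}$$

During the sessions $N\ge0.08k$. So only the $O(mR)$ players who extend tainted stocks can have mode other than $+$. After the sessions, the least stock value is $-\beta k$ with $0.8\le\beta\le1$, and $N\ge\beta k/10-O(R)$ by (15). There is therefore a fixed $l_0=k/10-O(R)$ such that the stages $l<l_0$ run entirely in mode $+$, and stage $l_0$ starts with $N\ge\beta l_0$.

Suppose that a stage $l\ge l_0$ starts with $N\ge\beta l$. Let $T$ be the number of subsequent free signals needed for their sum to reach $2$, continuing the sequence by independent signals if necessary. It has an exponential tail. No player of this stage is free once $N\ge\beta l+2$. So the stage has at most $T$ free steps, and $N\ge\beta l-T$ throughout.

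Assume that $T\le k/100$. Then $N\ge2$, so the players who weight untainted stocks have mode $+$. Some round $h\in[2T,3T]$ has no free step. For the stock of least value, the score at the lowest level of this round is at least $-T+\beta h>1$. Moving up one level at a time gives $N\ge1+\beta l$. By (3), the rest of the stage has mode $+$, and the next stage starts with $N\ge\beta(l+1)$.

Thus, in each of the $O(R)$ remaining stages, round $h$ has at most $m(h+1)$ relevant players, each contributing at most $\mathbb P(T\ge h/3)$. The possibility that some $T$ exceeds $k/100$ adds $O(WR)e^{-\Omega(k)}=o(1)$ to the total. This proves (16).

Each triggering time has probability at most $\bar p_t$, and for a given $k$, different triggering times place player $t$ at different positions $d$. Since $m=m_{t''}$ on $\mathcal H$, the three steps and (14) give
$$\mathbb P(\mathcal H,\,M_t\ne+)\le o(\bar p_t)+O(\bar p_tR)\,\mathbb E\big[m_{t''}\mathbf 1\{\tilde D=R_{t'}-1\}\big]=O(\bar p_t).\qquad∎$$

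If $C=\infty$, then $c_0=3$. Lemma 5 and (2) therefore prove part 2 of Theorem 2.

#### 4.1.7 Long wrong cascades

We now assume that $p_t=O(1/t)$ and prove part 1. Below, $\eta$ denotes a quantity that tends to zero with $\varepsilon$ and may change from line to line.

An *accident* occurs at $u\in[s_0,t]$ if there is a drop at $u$, or if $u$ is a revealer and so is one of her $3W$ immediate predecessors. By (11), an accident in $[s/e,s]$ has probability at most $t^\eta/s$.

Let $\mathcal E$ be the event that $\mathcal G$ holds, $M_t\ne+$, and $(t-3W,t]$ contains no revealer. On $\mathcal E$, player $t$ lies in a waiting phase of sign $-$. Let $s$ be the smallest integer power of $e$ that exceeds $s_0^4$ and all accident times, and put $s'=st^\varepsilon$. Services starting after $s$ are undisturbed and contain no drop.

**Lemma 6.** *On $\mathcal E$, every waiting phase that meets $(s',t]$ has sign $-$.*

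*Proof.* It suffices to show that a service with $\tau_i>s'$ and $\sigma_i=+$ has verdict $+$, since the sign $+$ would then persist until $t$. By Lemma 4 we may assume that $v_i^+<0.9k_i$. By (7), $i$ is then not a birth service. So (8) shows that some birth service $j<i$ starts after $s_0^3$, that $\tau_{i-1}>s$, and that $k_i=(1+o(1))k_{i-1}$.

By (7) and Lemma 3, $v_l^{\sigma_j}\ge k_l-2r$ for all $l\ge j$. Hence $\sigma_j=-$ and $v_{i-1}^-\ge0.9k_{i-1}$. Service $i-1$ is undisturbed and $\sigma_i=+$, so its verdict was $+$. By (10), $x_i\ge0.09k_{i-1}-O(R)\ge0.08k_i$. A verdict $-$ at service $i$ would now require a drop. ∎

Let $j$ be the first service with $j\ge i^*$ and $\tau_j>s'$, and let $l$ be the last service before $t$. Put $u=\tau_j$ and $v=\tau_l$. If $j$ does not exist, put $u=v=t$. For fixed $s$, the time $u$ is a stopping time. We bound the cost of the three intervals $(s',u)$, $[u,v]$ and $(v,t]$.

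*The outer intervals.* By Lemma 6, every revealer with signal $+$ in $(s',t]$ is a challenger. By (9) and the count preceding it, each outer interval contains at most $6\Phi$ of them outside a subinterval of log-length $O(L^{4/5})$. Such revealers occur independently, with probabilities $ap_w$. For a fixed interval $[w_1,w_2]\subset[s_0,t]$ and any $\lambda>0$, this event therefore has probability at most
$$O(L)\exp\Big(6\lambda\Phi-(1-e^{-\lambda})\,aC\log\frac{w_2}{w_1}+o(L)\Big).$$
Here $O(L)$ counts the positions of the omitted subinterval, rounded on the logarithmic scale. With $\lambda=\varepsilon^{-1/2}$, the bound is at most $t^\eta(w_1/w_2)^{aC}$.

*The middle interval.* Suppose that $j<l$. Service $l$ has verdict $-$, so $y_l\le-v_l^+/10$. Lemma 3 gives
$$y_j\ge-\Phi-v_j^+/10-2,\qquad v_l^+-v_j^+\ge k_l-k_j-r.$$
All the dissents between these services equal $+1$. So the free actions between their ends sum to at most $\Phi+O(1)-50\log_\gamma(v/u)$. By (11), this has conditional probability at most $t^\eta(u/v)^{50}$.

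Now fix $s$ and the integer parts of $\log u$ and $\log v$; there are $O(L^3)$ choices. Shrink the outer intervals by constant factors, so that they are deterministic. The last accident and the three events above then concern successive disjoint periods, and their conditional bounds multiply. With $g=\min\{aC,2\}$, each choice contributes at most
$$t^\eta\,\frac1s\Big(\frac su\Big)^{aC}\Big(\frac uv\Big)^{50}\Big(\frac vt\Big)^{aC}\le t^\eta\,\frac1s\Big(\frac st\Big)^{g}.\tag{17}$$
If $s\le es_0^4$, there need not be an accident, but the factor $1/s$ is then absorbed in $t^\eta$. If $s'>t$, the accident alone gives the right side of (17).

Summing over the choices,
$$\mathbb P(M_t\ne+)\le\mathbb P(\mathcal G^c)+3W\bar p_t+\mathbb P(\mathcal E)\le t^{-(1\wedge aC)+\eta}.$$
The prior does not depend on $\varepsilon$, so letting $\varepsilon\to0$ gives $\mathsf E(\mathcal P,\mu)\ge1\wedge aC$.

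Finally, let $aC>1$, so that $g>1$. By Lemma 5 and (11), it remains to bound the probability that $M_t\ne+$ on $\mathcal G\cap\mathcal B$, with no drop after $t^{1/4}$. The event $\mathcal B$ is determined by time $\sqrt t$. There are three cases.

- There is a revealer in $(t-3W,t]$. By independence, this contributes at most $3W\bar p_t\,t^{-c_0}$.
- $\mathcal E$ holds with $s\le t^{2/3}$. By (17), this contributes at most $t^{-1-(g-1)/3+\eta}$.
- $\mathcal E$ holds with $s>t^{2/3}$. The last accident is then a pair of nearby revealers, which is independent of $\mathcal B$. So (17) gains a factor $t^{-c_0}$, and the contribution is at most $t^{-1-c_0+\eta}$.

For small $\varepsilon$, all three are $o(1/t)$. Together with (2), this completes the proof of Theorem 2. ∎

### 4.2 Proof of Theorem 3

The first bound follows from (2). For the second, note that as long as there is no $+$ conformer, (1) gives $\Lambda_u\le\gamma^{N_{u-1}}$ under every belief.

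Consider the event that $X_1=X_2=-$, that at most one of the players $3,\dots,t-1$ is a revealer with signal $+$, and that player $t$ is not such a revealer. Its probability is at least
$$b^2\Big(1+a\sum_{s=3}^{t-1}p_s\Big)\prod_{s=3}^t(1-ap_s).$$
The first two players are free, so $N_2=-2$. The mode is $-$ until the exceptional revealer, if there is one, raises $N$ to $-1$. After that it is $-$ or $0$. The first free player after her, if there is one by time $t$, has signal $-$ with conditional probability at least $b$. This restores $N=-2$. In all these cases $Z_t=-$. ∎

### 4.3 Additional Proofs

Let $\mathbb P$ be the law of the actions under $(\theta=+,\mathcal P)$, and let $\mathbb P'$ be their law under $(\theta=-,\mathcal P/\gamma)$. The same finite histories are possible under both. In mode $+$, a dissent has probability $bp_t=ap_t/\gamma$ under both. Consequently,
$$\mathbb P(M_t=+\text{ for all large }t)>0\quad\Longrightarrow\quad\text{learning fails under }\mathcal P/\gamma.\tag{18}$$

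#### 4.3.1 Proof of Theorem 5

Write $T_t=\mathsf{TE}_t(\mathcal P,\nu)$. We may restrict to a subsequence along which $T_t=O(\log t)$. By the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ on the first $t$ actions is
$$D_t=(a-b)\log\gamma\sum_{s\le t}\mathbb P(M_s=0)+\sum_{s\le t}O(p_s)\,\mathbb P(M_s=-).$$
By (2) and $p_s\to0$, the second sum is $o(\log t)$, and
$$D_t\le(\gamma-1)\log\gamma\cdot(T_t-bC\log t)+o(\log t).$$

Let $A$ be the event that most of the first $t$ actions are $+$, and put $E=\mathsf E(\mathcal P/\gamma,\nu)\le1$. Markov's inequality gives $\mathbb P(A)\to1$ and $\mathbb P'(A)\le t^{-E+o(1)}$. By data processing,
$$D_t\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2\ge(E-o(1))\log t.$$
Comparing the two bounds proves the theorem. ∎

#### 4.3.2 Proof of Theorem 6

For part 1, work first under the players' subjective law. The posterior of $\theta$ given the public history converges almost surely. By dominated convergence for conditional expectations along a filtration, $\mathbb E[q_t\mid Z_1,\dots,Z_{t-1}]\to0$ almost surely. So conditioning also on player $t$ being rational does not change the limit.

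If the limit is $0$ or $1$, the mode is eventually constant and nonzero. Otherwise there are finitely many free steps, since each multiplies the public odds by $\gamma^{\pm1}$. Convergence of $\Lambda_t$ then gives the same conclusion.

Hence, for $\nu$-almost every $\mathcal Q$, under $(\theta=+,\mathcal Q)$ the mode is almost surely eventually $+$ or eventually $-$. If the latter has positive probability, learning fails under $\mathcal Q$. Otherwise (18) applies.

For part 2, a conformer moves the odds in the direction of her action, so mode $-$ lasts at least until the next dissent. The probability that $[2^n,2^{n+1}]$ contains no revealer with signal $+$ is bounded away from zero. Therefore
$$\mathbb P\big(M_u=-\text{ for some }u\in[2^n,2^{n+1}]\big)=O(\mathsf P_{e,2^{n+1}}),$$
which is summable. So mode $-$ occurs finitely often almost surely. From any free step, at most three wrong signals lead to mode $-$. By the conditional Borel–Cantelli lemma, there are finitely many free steps as well. Now apply (18). ∎

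## 5 Conclusion and Outlook

Fast learning does not require the players to know the revealing probabilities. One prior attains the optimal learning rate for every sequence $p_t\sim C/t$, and it lowers the threshold for error $1/t$ from $C^\star$ to the optimal value $1+1/\gamma$. The prior is designed for this purpose and is not offered as a description of what people believe. Several questions remain.

1. Theorem 5 bounds the price of universality from below, but our upper constants are far larger. What is the optimal constant?
2. Theorem 2 assumes that $tp_t$ stays between two positive constants, or tends to infinity with $p_t$ decaying polynomially. What can a single prior guarantee for arbitrary sequences, including adversarially placed revealers?
3. Our players need no knowledge of their environment, but they do share a prior. Is universal learning possible when they are also mistaken about one another's beliefs?

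## References

[1] I. Arieli, Y. Babichenko, S. Müller, F. Pourbabaee and O. Tamuz. The hazards and benefits of condescension in social learning. arXiv:2301.11237.

[2] A. V. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics*, 1992.

[3] A. E. Bernardo and I. Welch. On the evolution of overconfidence and entrepreneurs. *Journal of Economics & Management Strategy*, 2001.

[4] S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 1992.

[5] L. Blume, A. Brandenburger and E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica*, 1991.

[6] J. A. Bohren. Informational herding with model misspecification. *Journal of Economic Theory*, 2016.

[7] J. A. Bohren and D. N. Hauser. Learning with heterogeneous misspecified models: Characterization and robustness. *Econometrica*, 2021.

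[8] F. Brandl, W. Huang and A. Jain. On the inefficiency of social learning. arXiv:2602.08812.

[9] Y. Cheng, W. Hann-Caruthers and O. Tamuz. A deterministic protocol for sequential asymptotic learning. *IEEE International Symposium on Information Theory*, 2018.

[10] M. Frick, R. Iijima and Y. Ishii. Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies*, 2023.

[11] W. Huleihel and O. Shayevitz. Sharp thresholds of the information cascade fragility under a mismatched model. arXiv:2006.04117.

[12] I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[14] B. L. Lipman. Finite order implications of common priors. *Econometrica*, 2003.

[15] Y. Peres, M. Z. Rácz, A. Sly and I. Stuhl. How fragile are information cascades? arXiv:1711.04024.

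[16] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 1974.

[17] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.
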